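\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\S{\mathbb{S}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\Q{\mathcal{Q}}
\def\h{\mathbf{I}}
\def\fff{\mathtt{F}}
\def\BL{{\rm BL}}
\def\eps{\varepsilon}
\def\Xii{{\Xi_{\int}}}

\begin{document}

\title{Sharp Rates for Semi-Uniform Feller Stochastic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feinberg, Kasyanov, and Zgurovsky gave several equivalent definitions of semi-uniform Feller continuity for stochastic kernels on a product of two Borel subsets of Polish spaces. This paper strengthens their theorem and makes it quantitative. Consider Borel test functions that are bounded by one and 1-Lipschitz in the first variable. Suppose that two probability measures differ by at most $t$ on those test functions that are products of a function of the first variable and an indicator of the second. We prove that they differ on all test functions by at most a universal constant times $\inf_n\{e_n+t\sqrt n\},$ where $e_n$ is the $n$th quantization error of the first marginal of either measure. If the second space is uncountable, this bound is optimal up to a universal factor for every first marginal and every $t\le e_1.$ As an application, for Markov decision processes with hidden states in $[0,1]^d,$ a transition kernel that is Lipschitz in the semi-uniform sense yields a belief transition kernel that is H\"older continuous with exponent $2/(d+2),$ and in general with no larger exponent.
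\\
\textbf{Keywords} Stochastic kernel; semi-uniform Feller; coupling; quantization error; nonlinear filter.\\
{\bf AMS(2020) subject classification:} Primary 60B10, Secondary 60J05, 90C40
\end{abstract}

\section{Introduction}\label{intro}

This paper studies rates of convergence for semi-uniform Feller stochastic kernels. Such kernels act into a product $\S_1\times\S_2$ and combine weak continuity in the first coordinate with continuity in total variation in the second. They were introduced by Feinberg, Kasyanov, and Zgurovsky \cite{FKZ23}, who proved a portmanteau theorem for them \cite[Theorem~3]{FKZ23} and showed that the property survives integration \cite[Theorem~5]{FKZ23}. Each condition in that portmanteau theorem involves one fixed set or function on $\S_1,$ and no rate is given. Here the set or function may depend on the second coordinate, and the main result determines, up to a universal factor, how much this freedom slows down convergence for Lipschitz functions.

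The question comes from control with incomplete information, where the two coordinates are a hidden state and an observation. A decision is chosen after the observation is made, so the function of the hidden state being integrated depends on the observation. Weak continuity of the transition kernel for posterior distributions, or beliefs, was proved under various assumptions in \cite{FKZ16,KSY}. These results were unified in \cite[Theorem~6.2]{FKZ22}: the belief model has a semi-uniform Feller kernel exactly when the original model has one. Further equivalent conditions, including almost sure convergence of posterior distributions along subsequences together with convergence in total variation of the laws of observations, are given in \cite{FK,FKZ22}. These statements are qualitative. Quantitative estimates were obtained in \cite{DKY,DY} for models specified by separate transition and observation kernels, under total variation hypotheses on at least one of the two.

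We now introduce the notation needed to state the result. Throughout, $\S,\S_1,\S_2,\ldots$ are nonempty Borel subsets of complete separable metric spaces. We replace each metric with its minimum with $2$ and denote the result by $\rho;$ this changes neither the topology nor the class $\BL$ below. We write $\B(\S)$ for the Borel $\sigma$-field, $\P(\S)$ for the set of Borel probability measures, $\rho(x,C)$ for the distance from a point to a set, and $\sigma(f)$ for $\int f\,d\sigma.$ Let $\BL(\S)$ be the set of 1-Lipschitz functions $f:\S\to[-1,1].$ Since $\rho\le2,$ every 1-Lipschitz function differs from an element of $\BL(\S)$ by a constant. The \textit{Kantorovich-Rubinshtein norm} of a finite signed measure $\sigma$ on $\S$ is
\[
\|\sigma\|:=\sup_{f\in\BL(\S)}\sigma(f).
\]
It metrizes weak convergence on $\P(\S),$ and with this metric $\P(\S)$ is again a Borel subset of a complete separable metric space. A \textit{stochastic kernel} $\Psi$ on $\S_1\times\S_2$ given $\S_3$ is a Borel mapping $s\mapsto\Psi_s=\Psi(\,\cdot\,|s)$ from $\S_3$ to $\P(\S_1\times\S_2).$ For a function $f$ on $\S_1$ and a set $B\subset\S_2,$ let $f\otimes\h_B$ be the function $(x,y)\mapsto f(x)\h\{y\in B\}.$

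\begin{definition}[\cite{FKZ23}]\label{def:suf}
A stochastic kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3$ is called \emph{semi-uniform Feller} if
\begin{equation}\label{eq:suf}
\sup_{B\in\B(\S_2)}\left|\Psi_{s^{(n)}}(f\otimes\h_B)-\Psi_s(f\otimes\h_B)\right|\to0
\end{equation}
whenever $f:\S_1\to\R$ is bounded and continuous and $s^{(n)}\to s$ in $\S_3.$
\end{definition}

For $\mu,\nu\in\P(\S_1\times\S_2)$ consider two distances,
\begin{align*}
D(\mu,\nu)&:=\sup\{|\mu(f\otimes\h_B)-\nu(f\otimes\h_B)|\,:\,f\in\BL(\S_1),\ B\in\B(\S_2)\},\\
W(\mu,\nu)&:=\sup\{|\mu(F)-\nu(F)|\,:\,F\text{ is Borel},\ F(\,\cdot\,,y)\in\BL(\S_1)\text{ for all }y\in\S_2\}.
\end{align*}
Clearly $D\le W\le 2.$ The distance $D$ measures the speed of convergence in \eqref{eq:suf}. The distance $W$ is the cost of the best coupling, and it governs posterior distributions; see Lemma~\ref{lem:repr} and Theorem~\ref{th:int}. For $p\in\P(\S_1),$ $n=1,2,\ldots,$ and $t\ge0,$ define the \textit{quantization error} $e_n(p)$ and the function $\Omega_p$ by
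\begin{equation}\label{eq:Omega}
e_n(p):=\inf_{C\subset\S_1,\ 1\le|C|\le n}\int_{\S_1}\rho(x,C)\,p(dx),\qquad
\Omega_p(t):=\inf_{n\ge1}\{e_n(p)+t\sqrt n\}.
\end{equation}
By separability $e_n(p)\downarrow0.$ Hence $\Omega_p(t)\downarrow0$ as $t\downarrow0.$ Also, $t\le\Omega_p(t)$ and $\Omega_p(2t)\le2\Omega_p(t).$

The main result, Theorem~\ref{th:main}, states that
\[
W(\mu,\nu)\le K\,\Omega_p(D(\mu,\nu)),
\]
where $p$ is the first marginal of $\mu$ and $K$ is a universal constant. If $\S_2$ is uncountable, then for \textit{every} space $\S_1$ and \textit{every} $p$ the function $\Omega_p$ is the best possible on $[0,e_1(p)]$ up to a universal factor. No compactness, doubling, or density assumptions are made. The numerical constants are explicit, but they are large and have not been optimized.

The closest quantitative result known to us is due to Bradley \cite{Br}. It bounds the cost of coupling an $n$-valued random variable with a copy independent of another variable by $\sqrt{8n}$ times the strong mixing coefficient. Up to the constant, this is the case of Theorem~\ref{th:main}(i) in which $\S_1$ consists of $n$ points at mutual distance $2$ and $\nu$ is the product of the marginals of $\mu.$ For such $\nu$ and a general space $\S_1,$ the quantities $2D$ and $W$ are the dependence coefficients $\theta$ of \cite{DD} and $\tau$ of \cite{DP} for the metric $\rho.$ Thus Theorem~\ref{th:main} also gives the optimal bound for $\tau$ in terms of $\theta$ for each marginal law on a bounded space. We are not aware of an earlier result of this kind for general metric spaces.

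Section~\ref{sec:random} presents the main tool, Theorem~\ref{th:random}. Section~\ref{sec:rates} contains Theorem~\ref{th:main} and its consequences. Theorem~\ref{th:port} extends the portmanteau theorem to the largest possible class of uniformly bounded families of Borel test functions, and Theorem~\ref{th:int} describes the behavior of rates under integration and conditioning. Section~\ref{sec:appl} treats belief models. Proofs of the theorems are collected in Section~\ref{sec:proofs}.

\section{Domination of the Kantorovich-Rubinshtein Norm by a Random Test Function}\label{sec:random}

A function that nearly attains the supremum defining $\|\sigma\|$ depends on $\sigma.$ This section shows that, at a controlled price, it can be replaced with a random function whose law does not depend on $\sigma.$

\begin{theorem}\label{th:random}
Let $C\subset\S$ consist of $n\ge1$ points. There exists a jointly measurable random function $\phi$ on $\S,$ all of whose realizations belong to $\BL(\S),$ such that for every finite signed measure $\sigma$ on $\S$
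\begin{equation}\label{eq:random}
\|\sigma\|\le3\int_\S\rho(x,C)\,|\sigma|(dx)+2\cdot10^4\sqrt n\;\E|\sigma(\phi)|.
\end{equation}
\end{theorem}

Theorem~\ref{th:random} is proved in Section~\ref{sec:proofs}.

For $\S=C,$ inequality \eqref{eq:random} is a domination in the sense of Pietsch \cite{Pi}. If in addition all distances equal $2,$ then independent signs $\phi(x)$ will do, by Khinchin's inequality. The difficulty in general is that distances occur on many scales, and $\phi$ must be random on all of them while its Lipschitz constant stays bounded.

We build $\phi$ by alternating McShane extensions \cite{Mc} with small independent perturbations along a chain of subsets of $C.$ The chain is obtained by iterating a nearest-neighbor halving used by Dilworth, Kutzarova, and Ostrovskii \cite[proof of Theorem~3.1]{DKO}. The law of the resulting values on $C$ changes little under translation by any function whose Lipschitz constant is a small multiple of $n^{-1/2}.$ Inequality \eqref{eq:random} then follows from a two-point argument in the style of Le Cam \cite{LC}.

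\section{Rates of Convergence for Semi-Uniform Feller Stochastic Kernels}\label{sec:rates}

This section states the optimal comparison of $D$ and $W$ and applies it to stochastic kernels. We start with the meaning of $W.$

Let $\mu,\nu\in\P(\S_1\times\S_2),$ and let $\lambda$ be the average of their second marginals. Let $g$ and $g'$ be the densities of these marginals with respect to $\lambda,$ chosen so that $g+g'\equiv2,$ and let $\mu_y,\nu_y\in\P(\S_1)$ be the conditional distributions of the first coordinate given the second. Then
\begin{equation}\label{eq:disint}
(\mu-\nu)(dx,dy)=\sigma_y(dx)\lambda(dy),\qquad\text{where}\quad\sigma_y:=g(y)\mu_y-g'(y)\nu_y.
\end{equation}
The next lemma is a conditional form of the Kantorovich-Rubinshtein theorem; compare \cite{DP}.

\begin{lemma}\label{lem:repr}
The following statements hold:
\begin{itemize}
\item[{\rm(i)}] $\sup_{f\in\BL(\S_1)}\int|\sigma_y(f)|\lambda(dy)\le2D(\mu,\nu),$ with equality if $\mu$ and $\nu$ have the same first marginal;
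\item[{\rm(ii)}] $W(\mu,\nu)=\int\|\sigma_y\|\lambda(dy);$
\item[{\rm(iii)}] $W(\mu,\nu)$ is the minimum of
\begin{equation}\label{eq:cost}
\E\left[\rho(X,X')\h\{Y=Y'\}+2\,\h\{Y\ne Y'\}\right]
\end{equation}
over all pairs $(X,Y)$ and $(X',Y')$ with laws $\mu$ and $\nu$ defined on a common probability space.
\end{itemize}
\end{lemma}

The following theorem is the main result of the paper. From now on $K:=5\cdot10^4.$ Note that $e_1(p)>0$ unless $p$ is a point mass, because $2e_1(p)\ge\iint\rho(x,x')\,p(dx)\,p(dx').$

\begin{theorem}\label{th:main}
Let $p\in\P(\S_1).$
\begin{itemize}
\item[{\rm(i)}] If $\mu,\nu\in\P(\S_1\times\S_2)$ and $\mu$ has first marginal $p,$ then
\begin{equation}\label{eq:upper}
W(\mu,\nu)\le\inf_{n\ge1}\left\{6e_n(p)+K\sqrt n\,D(\mu,\nu)\right\}\le K\,\Omega_p(D(\mu,\nu)).
\end{equation}
\item[{\rm(ii)}] Let $p$ not be a point mass, and let $\lambda\in\P(\S_2)$ be atomless. There exists a semi-uniform Feller kernel $\Psi$ on $\S_1\times\S_2$ given $[0,e_1(p)]$ such that $\Psi_0=p\otimes\lambda,$ each $\Psi_s$ has marginals $p$ and $\lambda,$ and for all $s,s'\in[0,e_1(p)]$
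\begin{equation}\label{eq:lower}
D(\Psi_s,\Psi_{s'})\le|s-s'|,\qquad W(\Psi_s,\Psi_0)\ge\frac{\Omega_p(s)}{1080}.
\end{equation}
\end{itemize}
\end{theorem}

The range in (ii) is the only one of interest: if $D(\mu,\nu)>e_1(p),$ then (i) gives $D\le W\le2KD.$ The optimality in (ii) concerns bounds that depend on $p$ and $D$ only. Particular pairs $\mu,\nu$ may satisfy better bounds.

\begin{corollary}\label{cor:holder}
Let $\S_2$ be uncountable, and let $p\in\P(\S_1)$ not be a point mass. Denote by $w_p(t)$ the supremum of $W(\mu,\nu)$ over all pairs such that $\mu$ has first marginal $p$ and $D(\mu,\nu)\le t.$ Then
\begin{equation}\label{eq:twosided}
\frac{\Omega_p(t)}{1080}\le w_p(t)\le K\,\Omega_p(t),\qquad0\le t\le e_1(p).
\end{equation}
In particular, as $t\downarrow0,$
\begin{itemize}
\item[{\rm(i)}] for $d>0,$ $w_p(t)=O(t^{2/(d+2)})$ if and only if $e_n(p)=O(n^{-1/d});$
\item[{\rm(ii)}] $w_p(t)=O(t)$ if and only if $p$ has finite support.
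\end{itemize}
\end{corollary}
\underline{Proof.} An uncountable Borel subset of a Polish space carries an atomless probability measure, so \eqref{eq:twosided} follows from Theorem~\ref{th:main}. For the ``if'' parts, take $n=\lceil t^{-2d/(d+2)}\rceil$ in \eqref{eq:Omega} in case (i), and take $n$ equal to the size of the support in case (ii).

For the converses, write $e_m=e_m(p).$ Considering $n\le m$ and $n>m$ separately, we get $\Omega_p(t)\ge\min\{e_m,t\sqrt m\}.$ Hence $e_m\le\Omega_p(e_m/\sqrt m).$ If $\Omega_p(t)\le ct^{2/(d+2)}$ for small $t,$ this gives $e_m^d\le c^{d+2}/m$ for large $m.$ If $\Omega_p(t)\le ct$ for small $t,$ it gives $e_m=0$ for some $m.$ Then the support has at most $m$ points. Indeed, otherwise there are $m+1$ points of the support at mutual distances at least $4r>0,$ every $m$-point set is at distance at least $2r$ from one of them, and the balls of radius $r$ around them have positive measure. $~$\hfill$\Box$

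\begin{example}\label{ex:cube}
{\rm
Let $\S_1=[0,1]^d$ with the maximum norm. A regular grid shows that $e_n(p)\le n^{-1/d}$ for every $p.$ Taking $n=\lceil t^{-2d/(d+2)}\rceil,$ we get $\Omega_p(t)\le2t^{2/(d+2)}+t\le4t^{2/(d+2)}$ for $0<t\le2.$ Therefore
\begin{equation}\label{eq:cube}
W(\mu,\nu)\le4K\,D(\mu,\nu)^{2/(d+2)}\qquad\text{for all }\mu,\nu\in\P([0,1]^d\times\S_2).
\end{equation}
Let $p$ be Lebesgue measure. Since $n$ balls of radius $\frac14n^{-1/d}$ cover at most half of the cube, $e_n(p)\ge\frac18n^{-1/d}.$ The number $t^{2/(d+2)}$ is a weighted geometric mean of $n^{-1/d}$ and $t\sqrt n,$ so $\Omega_p(t)\ge\frac18t^{2/(d+2)}.$ Thus, for uncountable $\S_2,$ the exponent in \eqref{eq:cube} is optimal, and the constants in both directions are independent of $d.$ \hfill$\Box$
}
\end{example}

We turn to the portmanteau theorem. Let $\fff$ be a nonempty family of Borel functions from $\S_1\times\S_2$ to $[-1,1].$ For $\delta>0$ and $\mu\in\P(\S_1\times\S_2)$ set
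\[
F_\delta(x,y):=\inf_{x':\,\rho(x,x')<\delta}F(x',y),\qquad\eta_\mu(\fff,\delta):=\sup_{F\in\fff}\mu(F-F_\delta).
\]
The function $F_\delta$ is universally measurable, because the sets $\{F_\delta<c\}$ are projections of Borel sets.

\begin{definition}\label{def:adm}
The family $\fff$ is called \emph{$\mu$-admissible} if $\eta_\mu(\fff,\delta)\to0$ as $\delta\downarrow0.$
\end{definition}

This definition imposes no continuity in the second variable. It is modeled on the description of uniformity classes for weak convergence by Billingsley and Tops{\o}e \cite{BT}. For single integrands that are semi-continuous in one variable and measurable in the other, see \cite{Ba,Sch}.

\begin{theorem}\label{th:port}
For a stochastic kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3,$ each of the following statements implies the others:
\begin{itemize}
\item[{\rm(a)}] $\Psi$ is semi-uniform Feller;
\item[{\rm(b)}] $D(\Psi_{s^{(n)}},\Psi_s)\to0$ whenever $s^{(n)}\to s;$
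\item[{\rm(c)}] $W(\Psi_{s^{(n)}},\Psi_s)\to0$ whenever $s^{(n)}\to s;$
\item[{\rm(d)}] whenever $s^{(n)}\to s$ and $\fff$ is $\Psi_s$-admissible,
\begin{equation}\label{eq:fatou}
\liminf_{n\to\infty}\inf_{F\in\fff}\left(\Psi_{s^{(n)}}(F)-\Psi_s(F)\right)\ge0.
\end{equation}
\end{itemize}
Moreover, let $\mu\in\P(\S_1\times\S_2)$ have first marginal $p,$ and let $\fff$ be any nonempty family of Borel functions with values in $[-1,1].$ Then, for all $\nu\in\P(\S_1\times\S_2)$ and $\delta\in(0,2],$
\begin{equation}\label{eq:fatourate}
\inf_{F\in\fff}\left(\nu(F)-\mu(F)\right)\ge-\eta_\mu(\fff,\delta)-\frac{2K}{\delta}\,\Omega_p(D(\mu,\nu)).
\end{equation}
If $\fff$ is not $\mu$-admissible, then \eqref{eq:fatou} fails, with $s^{(n)}=1/n$ and $s=0,$ for some semi-uniform Feller kernel $\Psi$ given $\{0,1,\frac12,\frac13,\ldots\}$ such that $\Psi_0=\mu.$
\end{theorem}

If a Borel function $f:\S_1\to[-1,1]$ is lower semi-continuous at $p$-almost every point, then the family $\{f\otimes\h_B:B\in\B(\S_2)\}$ is $\mu$-admissible by dominated convergence. Up to scaling, the five conditions of \cite[Theorem~3]{FKZ23} are \eqref{eq:fatou} for families of this form. There $f$ is, respectively, a continuous function, the indicator of an open set, minus the indicator of a closed set, plus or minus the indicator of a $p$-continuity set, and a nonnegative lower semi-continuous function. Inequality \eqref{eq:fatourate} supplies a rate for each of them, and the last assertion of Theorem~\ref{th:port} shows that no further uniformly bounded families can be added to (d). The equivalence of (a)--(c) without rates can also be deduced from the results on posterior distributions in \cite{FK,FKZ22}.

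Finally, we consider two operations. For a stochastic kernel $\Xi$ on $\S_1\times\S_2$ given $\S_3\times\S_4,$ let, as in \cite{FKZ23},
\[
\Xii(\,\cdot\,|z,v):=\int_{\S_3}\Xi(\,\cdot\,|s,v)\,z(ds),\qquad z\in\P(\S_3),\ v\in\S_4.
\]
For a pair $(X,Y)$ with law $\mu\in\P(\S_1\times\S_2),$ let $\Q\mu\in\P(\P(\S_1)\times\S_2)$ be the law of $(\mu_Y,Y),$ and let $\hat\Q\mu$ be the law of $\mu_Y.$ By a \textit{modulus} we mean a continuous nondecreasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0.$

\begin{theorem}\label{th:int}
\begin{itemize}
\item[{\rm(i)}] Let $\omega$ be a modulus. The inequality
\begin{equation}\label{eq:mod}
D\left(\Xi(\,\cdot\,|s,v),\Xi(\,\cdot\,|s',v')\right)\le\omega\left(\rho(s,s')+\rho(v,v')\right)
\end{equation}
holds for all $s,s'\in\S_3$ and $v,v'\in\S_4$ if and only if
\begin{equation}\label{eq:modint}
D\left(\Xii(\,\cdot\,|z,v),\Xii(\,\cdot\,|z',v')\right)\le\omega\left(\|z-z'\|+\rho(v,v')\right)
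\end{equation}
for all $z,z'\in\P(\S_3)$ and $v,v'\in\S_4.$
\item[{\rm(ii)}] For all $\mu,\nu\in\P(\S_1\times\S_2),$
\[
W(\mu,\nu)\le W(\Q\mu,\Q\nu)\le3W(\mu,\nu).
\]
If $\nu$ is the product of the marginals of $\mu,$ then $\|\hat\Q\mu-\hat\Q\nu\|=W(\mu,\nu).$
\end{itemize}
\end{theorem}

Lemma~\ref{lem:repr} and Theorems~\ref{th:main}, \ref{th:port}, and \ref{th:int} are proved in Section~\ref{sec:proofs}.

\section{Application: Control of Markov Processes with Incomplete Information}\label{sec:appl}

Consider a Markov decision process with hidden state space $\X,$ observation space $\Y,$ and action space $\A,$ each a Borel subset of a Polish space. Write $v=(y,a)\in\Y\times\A,$ and let $P(dx',dy'|x,v)$ be the joint law of the next state and the next observation. Given a belief $z\in\P(\X),$ the joint law of the next belief and the next observation and the law of the next belief are, respectively,
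\[
q(\,\cdot\,|z,v):=\Q\left(P_{\int}(\,\cdot\,|z,v)\right),\qquad\hat q(\,\cdot\,|z,v):=\hat\Q\left(P_{\int}(\,\cdot\,|z,v)\right).
\]
By \cite[Theorem~6.2]{FKZ22}, $q$ inherits semi-uniform Feller continuity from $P.$ The following corollary gives the modulus of continuity that it inherits.

\begin{corollary}\label{cor:filter}
\begin{itemize}
\item[{\rm(i)}] Let $\Xi=P$ satisfy \eqref{eq:mod} with a modulus $\omega,$ and let $p$ be the first marginal of $P_{\int}(\,\cdot\,|z,v).$ Then for all $(z',v'),$ with $\Delta:=\|z-z'\|+\rho(v,v'),$
\[
\|\hat q(\,\cdot\,|z,v)-\hat q(\,\cdot\,|z',v')\|\le W\left(q(\,\cdot\,|z,v),q(\,\cdot\,|z',v')\right)\le3K\,\Omega_p(\omega(\Delta)).
\]
For $\X=[0,1]^d$ with the maximum norm, the right-hand side may be replaced with $12K\,\omega(\Delta)^{2/(d+2)}.$
\item[{\rm(ii)}] Let $\Y$ be uncountable, let $p\in\P(\X)$ not be a point mass, and let $x_0\in\X.$ There exists a kernel $P,$ independent of $v$ and satisfying \eqref{eq:mod} with $\omega(t)=t,$ whose first marginal always equals $p$ and for which
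\[
\|\hat q(\,\cdot\,|\delta_x,v)-\hat q(\,\cdot\,|\delta_{x_0},v)\|\ge\frac{\Omega_p(\|\delta_x-\delta_{x_0}\|)}{1080}\qquad\text{whenever }\rho(x,x_0)\le e_1(p).
\]
\end{itemize}
\end{corollary}
\underline{Proof.} (i) The first inequality follows by using test functions that do not depend on the observation. The rest follows from Theorem~\ref{th:int}, Theorem~\ref{th:main}(i), and \eqref{eq:cube}.

(ii) Take $\Psi$ from Theorem~\ref{th:main}(ii), and set $P(\,\cdot\,|x,v):=\Psi_{\min\{\rho(x,x_0),e_1(p)\}}.$ Since $\|\delta_x-\delta_{x_0}\|=\rho(x,x_0),$ the claim follows from \eqref{eq:lower} and the last assertion of Theorem~\ref{th:int}(ii). $~$\hfill$\Box$

In particular, on $\X=[0,1]^d$ a kernel $P$ that is Lipschitz for $D$ has a filter kernel $\hat q$ that is H\"older continuous with exponent $2/(d+2).$ By Example~\ref{ex:cube}, no larger exponent is valid for all such $P,$ even without controls. Thus Lipschitz estimates for filters, such as those in \cite{DKY,DY}, do not extend to this class of models.

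\section{Proofs of Theorems~\ref{th:random}, \ref{th:main}, \ref{th:port}, and \ref{th:int}}\label{sec:proofs}

For a space $\S,$ let $\S^*:=\S\cup\{*\},$ where the new point $*$ is at distance $1$ from every point of $\S.$ This is a metric space because $\rho\le2.$ The elements of $\BL(\S)$ are exactly the restrictions of the 1-Lipschitz functions on $\S^*$ that vanish at $*.$

\medskip
\underline{Proof of Theorem~\ref{th:random}.}
\textit{Step 1: a chain of subsets.} Let $C_0:=C\cup\{*\}.$ We construct sets $C_0\supset C_1\supset\ldots\supset C_m=\{o\}$ such that $|C_{k+1}|\le|C_k|/2$ and
\begin{equation}\label{eq:nn}
r(x):=\rho(x,C_{k+1})=\rho(x,C_k\setminus\{x\})\qquad\text{for all }x\in A_k:=C_k\setminus C_{k+1}.
\end{equation}
Suppose that $|C_k|\ge2.$ List the two-point subsets of $C_k$ in order of nondecreasing diameter, and for each $x\in C_k$ select the first pair containing $x.$ The selected pairs are the edges of a graph on $C_k$ in which each point is adjacent to one of its nearest neighbors. The graph has no cycles, since the last listed edge of a cycle could be selected by neither of its ends. Color the graph properly with two colors, and let $C_{k+1}$ be a color class of the smaller size. It is nonempty and satisfies \eqref{eq:nn}. Since $|C_{k+1}|-1\le(|C_k|-1)/2,$
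\begin{equation}\label{eq:size}
|A_k|\le|C_k|-1\le2^{-k}n.
\end{equation}

\textit{Step 2: a random Lipschitz function on $C_0.$} Identify the functions $u:C_0\to\R$ satisfying $u(o)=0$ with the points of $\R^n.$ Let $L_k:=(4/5)^k.$ For $x\in A_k$ set $a_x:=L_kr(x)/10$ and
\begin{equation}\label{eq:T}
T_xu:=\min\left\{u(z)+0.9L_k\rho(x,z)\,:\,z\in C_{k+1},\ \rho(x,z)\le17r(x)\right\}.
\end{equation}
If $u$ is $L_{k+1}$-Lipschitz on $C_{k+1},$ then the restriction $\rho(x,z)\le17r(x)$ does not affect the minimum. Indeed, let $z_0\in C_{k+1}$ be nearest to $x.$ The expression in \eqref{eq:T} at $z,$ minus its value at $z_0,$ is at least
\[
-0.8L_k(\rho(x,z)+r(x))+0.9L_k(\rho(x,z)-r(x))=0.1L_k(\rho(x,z)-17r(x)).
\]

Let $\xi_x,$ $x\in C_0\setminus\{o\},$ be independent $[0,1]$-valued random variables with density $\varphi(s):=2\sin^2(\pi s)\h\{0\le s\le1\}.$ Set $U(o):=0$ and, successively for $k=m-1,\ldots,0,$
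\[
U(x):=T_xU+a_x\xi_x,\qquad x\in A_k.
\]
We claim that $U$ is $L_k$-Lipschitz on $C_k.$ This is trivial for $k=m.$ Assume it for $k+1.$ The function $V(x):=\min_{z\in C_{k+1}}\{U(z)+0.9L_k\rho(x,z)\}$ is $0.9L_k$-Lipschitz, agrees with $U$ on $C_{k+1},$ and equals $T_xU$ at $x\in A_k.$ Thus $U-V$ vanishes on $C_{k+1}$ and lies in $[0,a_x]$ at $x\in A_k.$ By \eqref{eq:nn}, $a_x\le0.1L_k\rho(x,x')$ for every $x'\in C_k\setminus\{x\}.$ Hence $U-V$ is $0.1L_k$-Lipschitz on $C_k,$ and the claim follows.

The random vector $U$ has the density
\begin{equation}\label{eq:H}
H(u)=\prod_{x\in C_0\setminus\{o\}}\frac1{a_x}\,\varphi\left(\frac{u(x)-T_xu}{a_x}\right),\qquad u\in\R^n.
\end{equation}
Each $u$ with $H(u)>0$ is produced by the above recursion from some numbers $\xi_x\in[0,1],$ so it is 1-Lipschitz on $C_0.$

\textit{Step 3: translations.} Let $F$ be a 1-Lipschitz function on $\S^*$ with $F(o)=0,$ and let $\kappa:=1/(2500\sqrt n).$ Writing $F$ also for its restriction to $C_0,$ we prove that
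\begin{equation}\label{eq:overlap}
\int_{\R^n}\min\{H(u),H(u+\kappa F)\}\,du\ge\frac12.
\end{equation}
Let $x\in A_k.$ Every $z$ in \eqref{eq:T} satisfies $|F(z)-F(x)|\le17r(x).$ Therefore, for all $u\in\R^n,$
\[
|T_x(u+\kappa F)-T_xu-\kappa F(x)|\le17\kappa r(x).
\]
So, when $u$ is replaced with $u+\kappa F,$ the argument of $\varphi$ in the factor of \eqref{eq:H} indexed by $x$ is shifted by at most $b_x:=170\kappa/L_k$ in absolute value. The shift depends only on the restriction of $u$ to $C_{k+1}.$ By \eqref{eq:size},
\[
\frac{\pi^2}2\sum_xb_x^2\le\frac{\pi^2}2\,170^2\kappa^2n\sum_{k=0}^\infty\left(\frac{25}{32}\right)^k=\frac{\pi^2}2\left(\frac{170}{2500}\right)^2\frac{32}7<\frac18.
\]
The function $\sqrt\varphi$ is absolutely continuous on $\R,$ and its derivative has $L^2$-norm $\pi.$ Hence, for $b\in\R,$
\[
\int_\R\sqrt{\varphi(s)\varphi(s+b)}\,ds=1-\frac12\int_\R\left(\sqrt{\varphi(s+b)}-\sqrt{\varphi(s)}\right)^2ds\ge1-\frac{\pi^2b^2}2.
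\]
The factor indexed by $x\in A_k$ involves only $u(x)$ and the coordinates in $C_{k+1}.$ Integrating first over the coordinates in $A_0,$ then over those in $A_1,$ and so on, we obtain
\[
J:=\int_{\R^n}\sqrt{H(u)H(u+\kappa F)}\,du\ge\prod_x\left(1-\frac{\pi^2b_x^2}2\right)\ge\frac78.
\]
By the Cauchy-Schwarz inequality, $\int|H(u)-H(u+\kappa F)|\,du\le2\sqrt{2-2J}\le1.$ This is equivalent to \eqref{eq:overlap}.

\textit{Step 4: extension to the whole space.} For $u\in\R^n$ define the 2-Lipschitz function
\[
G_u(x):=\min_{z\in C_0}\{u(z)+2\rho(x,z)\},\qquad x\in\S^*,
\]
and set $\phi(x):=(G_U(x)-G_U(*))/2$ for $x\in\S.$ Then $\phi\in\BL(\S),$ and $\phi(x)$ is a continuous function of $(U,x).$

If $u$ is 1-Lipschitz, then comparison with a point of $C_0$ nearest to $x$ shows that every minimizer $z$ in the definition of $G_u(x)$ satisfies $\rho(x,z)\le3\rho(x,C_0).$ Suppose that $H(u)>0$ and $H(u+\kappa F)>0,$ so that both $u$ and $u+\kappa F$ are 1-Lipschitz. Let $z$ and $z'$ be minimizers for $u$ and $u+\kappa F$ respectively. Then $\kappa F(z')\le G_{u+\kappa F}(x)-G_u(x)\le\kappa F(z),$ and therefore
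\begin{equation}\label{eq:response}
|G_{u+\kappa F}(x)-G_u(x)-\kappa F(x)|\le3\kappa\rho(x,C_0),\qquad x\in\S^*.
\end{equation}

Now fix $\sigma$ and $f\in\BL(\S).$ Put $f(*):=0,$ $F:=f-f(o),$ and $\sigma^*:=\sigma-\sigma(\S)\delta_*.$ Then $\sigma^*(F)=\sigma(f)$ and $\sigma^*(G_U)=2\sigma(\phi).$ Let
\[
\Gamma:=\sigma(f)-3\int_\S\rho(x,C)\,|\sigma|(dx).
\]
We may assume that $\Gamma>0.$ Since $C_0=C\cup\{*\},$ inequality \eqref{eq:response} gives
\[
|\sigma^*(G_{u+\kappa F})|+|\sigma^*(G_u)|\ge\kappa\Gamma
\]
wherever the integrand in \eqref{eq:overlap} is positive. Multiply by that integrand and integrate. Each of the two terms on the left contributes at most $\E|\sigma^*(G_U)|=2\E|\sigma(\phi)|.$ Thus $4\E|\sigma(\phi)|\ge\kappa\Gamma/2,$ that is, $\Gamma\le2\cdot10^4\sqrt n\,\E|\sigma(\phi)|.$ Taking the supremum over $f$ yields \eqref{eq:random}. $~$\hfill$\Box$

\medskip
We use the Kantorovich-Rubinshtein theorem in the following form \cite[Theorem~5.10, Particular Case~5.16, and Corollary~5.22]{Vi}. For probability measures $\alpha$ and $\beta$ on a bounded complete separable metric space, the minimum of $\int\rho\,d\gamma$ over their couplings $\gamma$ equals the supremum of $\alpha(f)-\beta(f)$ over 1-Lipschitz functions $f.$ If $\alpha$ and $\beta$ depend measurably on a parameter, then a minimizer can be chosen measurably. The same holds on Borel subsets of such spaces, since Lipschitz functions extend with the same constant.

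\medskip
\underline{Proof of Lemma~\ref{lem:repr}.}
(i) Apply the identity
\[
2\sup_{B\in\B(\S_2)}\left|\int_Bh\,d\lambda\right|=\int|h|\,d\lambda+\left|\int h\,d\lambda\right|
\]
to $h(y)=\sigma_y(f).$ The last term vanishes if the first marginals coincide.

(ii) Formula \eqref{eq:disint} gives ``$\le$''. There is a sequence $f_1,f_2,\ldots\in\BL(\S_1)$ such that each element of $\BL(\S_1)$ is a pointwise limit of some of its members, because pointwise convergence in $\BL(\S_1)$ is determined on a countable dense subset of $\S_1.$ Hence $\|\sigma_y\|=\sup_i\sigma_y(f_i)$ is a Borel function of $y.$ For $\eps>0$ let $i(y)$ be the first index with $\sigma_y(f_i)>\|\sigma_y\|-\eps.$ The test functions $F(x,y):=f_{i(y)}(x)$ give ``$\ge$''.

(iii) For each $F$ in the definition of $W,$ the difference $|F(X,Y)-F(X',Y')|$ is bounded by the integrand in \eqref{eq:cost}. So every coupling costs at least $W(\mu,\nu).$ Conversely, the measures
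\[
g(y)\mu_y+(g'(y)-g(y))^+\delta_*\qquad\text{and}\qquad g'(y)\nu_y+(g(y)-g'(y))^+\delta_*
\]
on $\S_1^*$ have the same mass $\max\{g(y),g'(y)\}>0.$ They have a coupling of cost $\|\sigma_y\|$ that is measurable in $y.$ It moves the mass $|g(y)-g'(y)|$ between $*$ and $\S_1.$ Therefore its restriction $\gamma_y$ to $\S_1\times\S_1$ has mass $\min\{g(y),g'(y)\}$ and cost $\|\sigma_y\|-|g(y)-g'(y)|.$ The image of $\gamma_y(dx,dx')\lambda(dy)$ under $(x,x',y)\mapsto((x,y),(x',y))$ has marginals bounded by $\mu$ and $\nu,$ and its mass is $1-\frac12\int|g-g'|\,d\lambda.$ Couple the remaining parts of $\mu$ and $\nu$ arbitrarily. This adds at most $\int|g-g'|\,d\lambda$ to \eqref{eq:cost}, so the total cost is at most $\int\|\sigma_y\|\lambda(dy)=W(\mu,\nu).$ $~$\hfill$\Box$

\medskip
Before proving Theorem~\ref{th:main}, we construct a random measure that is close to $p$ on each fixed test function and far from $p$ in norm. The construction removes atoms by mean-preserving exchanges of mass, in the spirit of the pivotal sampling method of Deville and Till\'e \cite{DT}. It ends with a perturbation by nearest-neighbor dipoles, similar to those in \cite[Section~3]{DKO}.

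\begin{lemma}\label{lem:round}
Let $p\in\P(\S_1)$ and $0<t\le e_1(p).$ There exists a random probability measure $M$ on $\S_1,$ which is a measurable function of a sequence of independent fair signs, such that
\[
\E M=p,\qquad\sup_{f\in\BL(\S_1)}\E|M(f)-p(f)|\le2t,\qquad\E\|M-p\|\ge\frac{\Omega_p(t)}{120}.
\]
\end{lemma}
\underline{Proof.} Fix $\eps\in(0,t/2).$ Choose a Borel mapping $\chi:\S_1\to\S_1$ with finite range such that $\int\rho(x,\chi(x))p(dx)\le\eps.$ Let $\bar p$ be the image of $p$ under $\chi,$ and let $Z$ be its support. Then $\|p-\bar p\|\le\eps,$ and $|Z|\ge2$ because $\eps<e_1(p).$ For $a>0$ consider the facility location cost
\begin{equation}\label{eq:Lambda}
\Lambda(a):=\min_{\emptyset\ne C\subset Z}\left\{\int\rho(x,C)\,\bar p(dx)+a(|C|-1)\right\}.
\end{equation}
This function is positive, continuous, and nondecreasing. Hence we can fix $a$ such that $11a\Lambda(a)=t^2.$ Write $\Lambda:=\Lambda(a),$ let $C$ attain the minimum, and set $n:=|C|$ and $\ell(x):=\rho(x,C).$ Then
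\begin{equation}\label{eq:OmLam}
\tfrac12\Omega_p(t)\le e_n(p)+t\sqrt{n-1}\le\eps+\Lambda+t\sqrt{\Lambda/a}=\eps+(1+\sqrt{11})\Lambda,
\end{equation}
where the first inequality follows from $t\le e_1(p)$ if $n=1$ and from $\sqrt n\le2\sqrt{n-1}$ otherwise.

We run a martingale of probability measures on $Z$ starting at $\bar p.$ Let $m$ denote its current value. An \textit{exchange} between two distinct atoms $x$ and $x'$ of $m$ adds to $m$ the measure $\pm\min\{m(x),m(x')\}(\delta_x-\delta_{x'})$ with a new fair sign. An exchange creates no atoms, at most doubles each mass, and destroys an atom with probability at least $1/2.$ Thus, if we start with $N$ atoms, the expected number of exchanges is at most $2(N-1),$ however the pairs are selected on the basis of the past. Below, pairs are selected by any fixed rule, and $f$ is an arbitrary element of $\BL(\S_1).$

\textit{Stage 1.} Divide $Z$ into $n$ cells by assigning each point to a nearest point of $C.$ Let $w(x):=m(x)\ell(x),$ and call an atom $x$ \textit{light} if $w(x)\le a.$ As long as some cell contains two light atoms, perform an exchange between them. Denote the final measure by $M_1$ and its number of atoms by $N_1.$

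For each $x$ the process $w(x)$ is a nonnegative martingale. It never changes if it starts above $a,$ and otherwise it never exceeds $2a.$ So the expected sum of its squared increments is at most $2a\bar p(x)\ell(x).$ Consider an exchange between $x$ and $x',$ labeled so that $\ell(x')\le\ell(x).$ They are in one cell, so $\rho(x,x')\le2\ell(x).$ Hence the increment of $m(f)$ is at most twice the increment of $w(x)$ in absolute value. By orthogonality of martingale increments,
\begin{equation}\label{eq:var1}
\E(M_1(f)-\bar p(f))^2\le8a\,\bar p(\ell)\le8a\Lambda.
\end{equation}
The measure $M_1$ has at most $n$ light atoms and at most $M_1(\ell)/a$ other atoms. Therefore
\begin{equation}\label{eq:atoms}
\E(N_1-1)\le n-1+\bar p(\ell)/a=\Lambda/a.
\end{equation}

\textit{Stage 2.} As long as there are distinct atoms with $\min\{m(x),m(x')\}\rho(x,x')\le a,$ perform an exchange between them. Denote the final measure by $M_2$ and its set of atoms by $A,$ and let $N:=|A|\le N_1.$ Each exchange changes $m(f)$ by at most $a.$ So, by \eqref{eq:atoms},
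\begin{equation}\label{eq:var2}
\E(M_2(f)-M_1(f))^2\le2a^2\,\E(N_1-1)\le2a\Lambda.
\end{equation}
By the stopping rule,
\begin{equation}\label{eq:sep}
\min\{M_2(x),M_2(x')\}>a/\rho(x,x')\qquad\text{for all distinct }x,x'\in A.
\end{equation}

\textit{Stage 3.} If $N=1,$ set $M_3:=M_2.$ Otherwise let $R(x):=\rho(x,A\setminus\{x\})$ for $x\in A,$ and let each point of $A$ choose a nearest other point of $A.$ For each $z\in A,$ list the points $x_1,\ldots,x_j$ that chose $z,$ if any, in order of nondecreasing $R.$ Set $\psi(x_1):=z$ and $\psi(x_i):=x_{i-1}$ for $i>1.$ The mapping $\psi:A\to A$ satisfies $R(x)\le\rho(x,\psi(x))\le2R(x),$ and each point has at most two preimages. With new independent fair signs $\zeta_x,$ set
\[
M_3:=M_2+\sum_{x\in A}\zeta_x\,\frac{a}{3\rho(x,\psi(x))}\,(\delta_x-\delta_{\psi(x)}).
\]
Each atom occurs in at most three terms of this sum. Thus $M_3$ is a probability measure by \eqref{eq:sep}. Since $N\le2(N-1)$ for $N\ge2,$ we have $\E(M_3(f)-M_2(f))^2\le\frac29a^2\,\E(N-1)\le\frac29a\Lambda.$ Together with \eqref{eq:var1}, \eqref{eq:var2}, and the martingale property, this gives
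\begin{equation}\label{eq:var}
\E M_3=\bar p,\qquad\E(M_3(f)-\bar p(f))^2\le11a\Lambda=t^2.
\end{equation}

\textit{Lower bound for the norm.} The measure $M_3$ is concentrated on $A,$ so the test function $1-\rho(\,\cdot\,,A)$ shows that
\begin{equation}\label{eq:low1}
\|M_3-\bar p\|\ge\int\rho(x,A)\,\bar p(dx).
\end{equation}
For $N\ge2$ consider also
\[
F:=\sum_{x\in A}\zeta_x\left(R(x)/2-\rho(\,\cdot\,,x)\right)^+.
\]
The open balls with centers $x\in A$ and radii $R(x)/2\le1$ are disjoint. If $z$ and $z'$ lie in the balls around distinct points $x$ and $x',$ then
\[
|F(z)-F(z')|\le\rho(x,x')-\rho(z,x)-\rho(z',x')\le\rho(z,z').
\]
For any other pair of points at most one summand is involved. Hence $F\in\BL(\S_1).$ Given $M_2,$ the function $F$ has mean zero, and therefore
\[
\E\left[(M_3-\bar p)(F)\mid M_2\right]=\sum_{x\in A}\frac{a}{3\rho(x,\psi(x))}\cdot\frac{R(x)}2\ge\frac{aN}{12}.
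\]
Consequently, $12\,\E\|M_3-\bar p\|\ge a\,\E(N-1).$ Adding the expectation of \eqref{eq:low1} and using \eqref{eq:Lambda}, we obtain
\begin{equation}\label{eq:low}
13\,\E\|M_3-\bar p\|\ge\E\left[\int\rho(x,A)\,\bar p(dx)+a(|A|-1)\right]\ge\Lambda.
\end{equation}

Finally, let $M:=\sum_{z\in Z}M_3(z)\,p(\,\cdot\mid\chi=z).$ Since $\E M_3=\bar p,$ we have $\E M=p$ and $\E\|M-M_3\|\le\int\rho(x,\chi(x))p(dx)\le\eps.$ By \eqref{eq:var}, $\E|M(f)-p(f)|\le t+2\eps\le2t.$ By \eqref{eq:OmLam} and \eqref{eq:low},
\[
\E\|M-p\|\ge\frac{\Omega_p(t)-2\eps}{26(1+\sqrt{11})}-2\eps.
\]
Since $26(1+\sqrt{11})<120$ and $\Omega_p(t)>0,$ a sufficiently small $\eps$ completes the proof. $~$\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:main}.}
(i) Write $D=D(\mu,\nu),$ and let $p'$ be the first marginal of $\nu.$ Take $C\subset\S_1$ with $1\le|C|\le n,$ set $\ell:=\rho(\,\cdot\,,C),$ and let $\phi$ be given by Theorem~\ref{th:random}. Since $\ell-1\in\BL(\S_1),$ we have $p'(\ell)\le p(\ell)+D.$ Apply \eqref{eq:random} to each $\sigma_y,$ and note that $|\sigma_y|\le g(y)\mu_y+g'(y)\nu_y.$ Lemma~\ref{lem:repr}(i,ii) and Fubini's theorem give
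\begin{align*}
W(\mu,\nu)&\le3(p(\ell)+p'(\ell))+2\cdot10^4\sqrt n\;\E\int_{\S_2}|\sigma_y(\phi)|\,\lambda(dy)\\
&\le6p(\ell)+3D+4\cdot10^4\sqrt n\,D.
\end{align*}
Taking the infimum over $C$ and $n$ proves \eqref{eq:upper}.

(ii) Let $t_k:=2^{-k}e_1(p),$ $k=0,1,\ldots\,.$ The atomless probability space $(\S_2,\B(\S_2),\lambda)$ carries a sequence of independent fair signs. Hence it carries independent random measures $M^{(k)}$ satisfying Lemma~\ref{lem:round} with $t=t_k.$ Set $M^0:=p.$ For $s=\theta t_k+(1-\theta)t_{k+1}$ with $\theta\in[0,1],$ set
\[
M^s:=\frac23\,p+\frac\theta3\,M^{(k)}+\frac{1-\theta}3\,M^{(k+1)}.
\]
These definitions agree at the points $t_k.$ Let $\Psi_s(dx,dy):=M^s_y(dx)\lambda(dy),$ where $M^s_y$ is the value of $M^s$ at $y.$ Then $\Psi$ is a stochastic kernel, $\Psi_0=p\otimes\lambda,$ and the marginals of $\Psi_s$ are $p$ and $\lambda.$

Let $s,s'\in[t_{k+1},t_k]$ correspond to $\theta,\theta'.$ By Lemmas~\ref{lem:repr}(i) and \ref{lem:round},
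\[
D(\Psi_s,\Psi_{s'})\le\tfrac13|\theta-\theta'|(t_k+t_{k+1})=|s-s'|,\qquad D(\Psi_s,\Psi_0)\le s/3.
\]
The triangle inequality gives the first part of \eqref{eq:lower}. Hence $\Psi$ is semi-uniform Feller by Theorem~\ref{th:port}, whose proof below uses only part (i) of the present theorem.

The measures $M^{(k)}-p$ and $M^{(k+1)}-p$ are independent and centered. Lemma~\ref{lem:repr}(ii) and Jensen's inequality, applied conditionally on each of them, give
\begin{align*}
W(\Psi_s,\Psi_0)=\E\|M^s-p\|&\ge\frac1{360}\max\{\theta\,\Omega_p(t_k),(1-\theta)\Omega_p(t_{k+1})\}\\
&\ge\frac{\Omega_p(s)}{360}\max\left\{\theta,\frac{1-\theta}2\right\}\ge\frac{\Omega_p(s)}{1080},
\end{align*}
where the second inequality holds because $\Omega_p(s)\le\Omega_p(t_k)\le2\Omega_p(t_{k+1}).$ $~$\hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:port}.}
We start with \eqref{eq:fatourate}. Take an optimal coupling from Lemma~\ref{lem:repr}(iii). On the event $\{Y=Y',\ \rho(X,X')<\delta\}$ we have $F(X',Y')\ge F_\delta(X,Y).$ The complement has probability at most $W(\mu,\nu)/\delta,$ and on it $F(X',Y')\ge F_\delta(X,Y)-2.$ Therefore
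\begin{equation}\label{eq:fatouW}
\inf_{F\in\fff}(\nu(F)-\mu(F))\ge-\eta_\mu(\fff,\delta)-2W(\mu,\nu)/\delta,
\end{equation}
and \eqref{eq:fatourate} follows from Theorem~\ref{th:main}(i).

(a) $\Rightarrow$ (b). Let $s^{(n)}\to s,$ and let $p^{(n)}$ and $p$ be the first marginals of $\Psi_{s^{(n)}}$ and $\Psi_s.$ Fix $\eps>0$ and a finite set $C\subset\S_1$ such that $\ell:=\rho(\,\cdot\,,C)$ satisfies $p(\ell)<\eps.$ By \eqref{eq:suf}, $p^{(n)}(\ell)<\eps$ for large $n.$ There are $f_1,\ldots,f_j\in\BL(\S_1)$ such that each $f\in\BL(\S_1)$ is within $\eps$ of some $f_i$ on $C.$ Then $|f-f_i|\le\eps+2\ell$ on $\S_1.$ Thus, for large $n,$
\[
D(\Psi_{s^{(n)}},\Psi_s)\le6\eps+\max_{i\le j}\sup_{B\in\B(\S_2)}|\Psi_{s^{(n)}}(f_i\otimes\h_B)-\Psi_s(f_i\otimes\h_B)|,
\]
and the last term tends to zero.

(b) $\Rightarrow$ (c). Apply Theorem~\ref{th:main}(i) with $\mu=\Psi_s,$ and recall that $\Omega_p(t)\downarrow0$ as $t\downarrow0.$

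(c) $\Rightarrow$ (d). In \eqref{eq:fatouW} with $\mu=\Psi_s$ and $\nu=\Psi_{s^{(n)}},$ let first $n\to\infty$ and then $\delta\downarrow0.$

(d) $\Rightarrow$ (a). For continuous $f:\S_1\to[-1,1],$ the family $\{\pm f\otimes\h_B:B\in\B(\S_2)\}$ is admissible by dominated convergence. For this family \eqref{eq:fatou} is \eqref{eq:suf}.

Finally, let $\fff$ not be $\mu$-admissible. Since $\eta_\mu(\fff,\delta)$ is nondecreasing in $\delta,$ there are $\eps>0$ and $F^{(n)}\in\fff$ such that $\mu(F^{(n)}-F^{(n)}_{1/n})>2\eps$ for all $n.$ When a bounded Borel function is minimized over the nonempty sections of a Borel set, there is a universally measurable $\eps$-minimizer \cite[Proposition~7.50]{BS}. So there are universally measurable mappings $\chi_n:\S_1\times\S_2\to\S_1$ with
\[
\rho(x,\chi_n(x,y))<1/n,\qquad F^{(n)}(\chi_n(x,y),y)\le F^{(n)}_{1/n}(x,y)+\eps.
\]
Let $\Psi_0:=\mu,$ and let $\Psi_{1/n}$ be the image of $\mu$ under $(x,y)\mapsto(\chi_n(x,y),y).$ Then $W(\Psi_{1/n},\Psi_0)\le1/n,$ so $\Psi$ is semi-uniform Feller. However, $\Psi_{1/n}(F^{(n)})-\Psi_0(F^{(n)})<-\eps$ for all $n.$ $~$\hfill$\Box$

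\medskip
\underline{Proof of Theorem~\ref{th:int}.}
(i) For point masses $z$ and $z',$ inequality \eqref{eq:modint} is \eqref{eq:mod}. Conversely, let \eqref{eq:mod} hold, and let $\gamma$ be a coupling of $z$ and $z'$ with $\int\rho\,d\gamma=\|z-z'\|.$ For each test function $f\otimes\h_B$ in the definition of $D,$ its integrals with respect to $\Xii(\,\cdot\,|z,v)$ and $\Xii(\,\cdot\,|z',v')$ differ by at most
\[
\int\omega\left(\rho(s,s')+\rho(v,v')\right)\gamma(ds,ds')\le\omega\left(\|z-z'\|+\rho(v,v')\right),
\]
where we used Jensen's inequality.

(ii) For the pair $\Q\mu,\Q\nu,$ the signed measure in \eqref{eq:disint} is $\tilde\sigma_y=g(y)\delta_{\mu_y}-g'(y)\delta_{\nu_y}.$ By Lemma~\ref{lem:repr}(ii), it suffices to show that $\|\sigma_y\|\le\|\tilde\sigma_y\|\le3\|\sigma_y\|.$ The first inequality holds because $z\mapsto z(f)$ belongs to $\BL(\P(\S_1))$ for each $f\in\BL(\S_1).$ For the second, note that $g'(y)(\mu_y-\nu_y)=\sigma_y-(g(y)-g'(y))\mu_y$ and $|g(y)-g'(y)|=|\sigma_y(\S_1)|\le\|\sigma_y\|.$ Hence
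\[
\|\tilde\sigma_y\|\le|g(y)-g'(y)|+g'(y)\|\mu_y-\nu_y\|\le2|g(y)-g'(y)|+\|\sigma_y\|\le3\|\sigma_y\|.
\]
If $\mu$ has marginals $p$ and $\lambda$ and $\nu=p\otimes\lambda,$ then $\hat\Q\nu=\delta_p.$ In this case the supremum defining $\|\hat\Q\mu-\delta_p\|$ is attained at the function $z\mapsto\|z-p\|-1,$ and it equals $\int\|\mu_y-p\|\lambda(dy)=W(\mu,\nu).$ $~$\hfill$\Box$

\end{document}
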